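# When Sampling Compromises Accuracy in Adaptive Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fish, Reyzin, and Rubinstein showed that $k$ adaptive statistical queries can be answered from about $\sqrt k$ samples while examining no more points per query than non-adaptive queries require. They then applied their mechanism to convex optimization queries. We prove that for optimization the same speed-up is impossible, and we determine its price. Suppose a mechanism examines $\ell$ points per query in dimension $d$ and has error $\alpha$. Once $\ell$ falls somewhat below $\sqrt d/\alpha$, its optimal sample size grows as $\sqrt k\,\exp(\Theta(d/\alpha^2\ell^2))$, until it reaches the cost of using fresh data for every query. For linear losses and for mean estimation in dimension $k^{o(1)}$, we find the exact exponent of $k$. It moves continuously from $1/2$ to $1$, with a sharp threshold below which reusing data gives no polynomial saving.

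**Keywords:** Adaptive data analysis, convex optimization, sublinear-time algorithms, fingerprinting

## 1 Introduction

When each analysis of a dataset is chosen after seeing earlier results, the conclusions can overfit. Giving every analysis fresh data prevents this, at a cost linear in the number $k$ of analyses. A suitably randomized mechanism can instead reuse its data and lower the cost to about $\sqrt k$ (Dwork et al., 2015a; Bassily et al., 2016).

Fish et al. (2020) asked whether such a mechanism can also be fast. For statistical queries it can: examining $O(\log k/\alpha^2)$ random points per query preserves the $\sqrt k$ rate. They also gave a sublinear-time mechanism for convex optimization queries, but the number of points it examines is polynomial in the dimension. Without adaptivity, stochastic gradient descent needs only $O(\log k/\alpha^2)$ points in any dimension. One might therefore hope to remove the dimension from their per-query cost.

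In this paper, we show that no mechanism can do so while reusing its data. We also describe how the sample complexity grows as the mechanism is made faster.

| query type | points examined per query | sample complexity | source |
|---|---|---|---|
| convex | unrestricted | $\tilde O(\sqrt{dk}/\alpha^2)$ | Bassily et al. (2016) |
| convex | $\tilde O(d^2/\alpha^6)$ | $\tilde O(d^{3/2}\sqrt k/\alpha^5)$ | Fish et al. (2020) |
| convex | $\tilde O(\sqrt d/\alpha)$ | $\tilde O(\sqrt{dk}/\alpha^2)$ | Theorem 3 |
| convex | $\ell\le \frac{\sqrt d}{\alpha\sqrt{\ln d}}$ | $\min\left\{\tilde\Theta\left(\frac k{\alpha^2}\right),\ \frac{\sqrt{dk}}\alpha e^{\Theta(d/\alpha^2\ell^2)}\right\}$ | Corollary 9 |
| linear or mean, $d=k^{o(1)}$ | $\ell=\Theta(\ell_0)$ | $k^{\min\{1,\ \frac12+\frac12(\ell_0/\ell)^2\}+o(1)}$ | Corollary 10 |

*Table 1: Bounds for $k$ queries at constant failure probability, with $d\gg\ln(k/\alpha)/\alpha^2$. The last two rows are both upper and lower bounds, and $\ell_0$ is defined in (1). The earlier results make slightly different assumptions on the loss.*

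### 1.1 Motivation and Results

We consider Lipschitz convex losses on the unit ball of $\mathbb R^d$. The trade-off is governed by
$$\mu:=\frac{\sqrt d}{\alpha\ell}.$$
Roughly, an accurate answer computed from $\ell$ points must be correlated with each of them by about $\mu$ standard deviations. A point that was not examined shows such a correlation with probability only $e^{-\Theta(\mu^2)}$. An adversary that attends only to unusually large correlations can therefore identify the sample much sooner than one that averages all of them.

Our main result (Theorem 8) makes this precise. Every accurate mechanism needs
$$n=\Omega\left(\min\left\{\frac k{\alpha^2},\ \frac{\sqrt{dk}}{\alpha}\,e^{\Omega(\mu^2)}\right\}\right)$$
samples. The mechanism may keep state, choose its points adaptively, spread its budget unevenly over the queries, and compute without limit. It need not be private or accurate on its own sample. In particular, if $\ell$ is at most a small constant times $\sqrt d/(\alpha\sqrt{\ln k})$, then using fresh data for each query is optimal up to a factor $\ln k$.

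We also give an upper bound of the same form (Theorem 3). For two basic classes of queries, even the constants in the exponents agree. Let $\varphi$ be the golden ratio, let $\kappa=\varphi^{-5/2}\approx0.30$ for linear losses, and let $\kappa=1$ for mean estimation. Put
$$\ell_0:=\frac{\kappa\sqrt d}{\alpha\sqrt{2\ln k}}.\tag{1}$$
In the regime of Corollary 10, the sample complexity is $k^{1+o(1)}$ at $\ell=\ell_0$, $k^{3/4+o(1)}$ at $\ell=\sqrt2\,\ell_0$, and $k^{5/8+o(1)}$ at $\ell=2\ell_0$. A constant factor in the work per query is thus worth a polynomial factor in data.

The usual analysis of subsampled Gaussian noise loses a factor of two in the coefficient of $\mu^2$. We recover it by redrawing the noise whenever it is too well aligned with an examined point. We analyze the resulting mechanism with a new transfer theorem (Theorem 5).

We do not determine the exact constant for general convex losses, or when $d$ is polynomial in $k$. Like the lower bound of Fish et al., ours is in the model where queries are accessed by evaluating them at points.

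### 1.2 Previous Work

Fish et al. (2020) obtain their speed-up from privacy amplification by sampling. Their lower bound of $\Omega(k/\alpha^2)$ evaluations holds already for non-adaptive queries and does not involve the sample size. Blanc (2023) showed that sampling alone gives generalization when answers have few possible values. With no limit on speed, Gribelyuk et al. (2026) answer statistical queries with the nearly optimal $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples.

Our adversary follows the plan of Hardt and Ullman (2014) and Steinke and Ullman (2015): it scores points and removes those that appear to be in the sample. Tracing by inner products comes from Dwork et al. (2015b), and the posterior view of fingerprinting appears in Narayanan (2023). Keeping only extreme scores is a standard idea in sparse signal detection (Ingster, 1997; Donoho and Jin, 2004).

Several lower bounds concern optimization. Livni (2022) proves that $k$ adaptive gradient queries in high dimension need $\Omega(\sqrt k/\alpha^2)$ samples. Attias et al. (2024) show that one accurate answer can expose $\Omega(1/\alpha^2)$ sample points in sufficiently high dimension. Menart and Nikolov (2025) bound the gradient complexity of private optimization when the gradient oracle is itself private. To our knowledge, no earlier lower bound for optimization queries relates the sample size to the number of points examined.

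Our mechanism is a variant of noisy gradient descent, and its accuracy analysis uses the stability argument of Bassily et al. (2020). The scale $\sqrt d/\alpha$ is familiar from private optimization (Bassily et al., 2014), so the third row of Table 1 is what privacy amplification would suggest. Our contribution is the behavior below that scale. The transfer theorem builds on average leave-one-out stability (Feldman and Steinke, 2018; Blanc, 2023), and its hypothesis is a conditional form of bounded maximal leakage (Issa et al., 2020). For a single point, the cap-shaped randomizer of Bhowmick et al. (2018) makes a gain over Gaussian noise similar to ours.

## 2 Model and Preliminaries

A mechanism $\mathcal M$ holds a sample $S=(x_1,\dots,x_n)\sim D^n$, where $D$ is a distribution on a finite set $X$. In each of $k$ rounds, an adversary $\mathcal A$ chooses a query and receives an answer in the unit ball $\Theta\subset\mathbb R^d$. The adversary knows $D$ and all previous answers. For a function $f$ on $X$, we write $f(S)$ and $f(D)$ for its sample and population means. Norms are Euclidean, and $\Pi$ is projection onto $\Theta$.

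### 2.1 Optimization Queries

We consider three classes.

- A *convex query* is a loss $\mathcal L:X\times\Theta\to\mathbb R$ with each $\mathcal L(x,\cdot)$ convex and 1-Lipschitz. The error of an answer $\theta$ is $\mathcal L(D,\theta)-\min_{\theta'}\mathcal L(D,\theta')$.
- A *linear query* is the special case $\mathcal L(x,\theta)=-\langle v(x),\theta\rangle$, where $v:X\to\Theta$. The error is $\|v(D)\|-\langle v(D),\theta\rangle$.
- A *mean query* is given by $v:X\to\Theta$, and the error is $\|\theta-v(D)\|$. This is the square root of the excess of the strongly convex loss $\|\theta-v(x)\|^2$.

Error on $S$ is defined with $S$ in place of $D$.

**Definition 1.** $\mathcal M$ is *$(\alpha,\beta)$-accurate* if, for every $D$ and $\mathcal A$, with probability at least $1-\beta$ all $k$ answers have error at most $\alpha$.

Throughout, $\mu=\sqrt d/(\alpha\ell)$. We set $\kappa=\varphi^{-5/2}$ for linear queries and $\kappa=1$ for the other two classes. The first value comes from
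$$\max_{0\le\rho<1}\frac{\rho(1-\rho)}{\sqrt{1-\rho^2}}=\varphi^{-5/2}.\tag{2}$$
Indeed, the logarithmic derivative $1/\rho-1/(1-\rho^2)$ vanishes only at $\rho=1/\varphi$.

### 2.2 Examining Points

The mechanism learns about the current query by *examining* points of $S$. Examining $x$ reveals the whole function $\mathcal L(x,\cdot)$, or the vector $v(x)$. A lower bound in this model therefore also applies to value, gradient, and partial-derivative oracles.

**Definition 2.** A mechanism has *budget* $\ell\in\mathbb N$ if it always makes at most $k\ell$ examinations in total. For a class of queries, $n^*$ is the least $n\ge1$ such that, on every finite $X$, some mechanism with budget $\ell$ is $(\alpha,1/3)$-accurate.

For $k\ge2$, *sample splitting* gives each query $O(\ln k/\alpha^2)$ fresh points. It answers with their mean, or by one pass of stochastic gradient descent (Nemirovski et al., 2009). Hence, for a sufficiently large absolute constant $C$,
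$$n^*=O(k\ln k/\alpha^2)\quad\text{whenever }\ell\ge C\ln k/\alpha^2.\tag{3}$$

### 2.3 Gaussian Concentration

For $g\sim N(0,I_m)$, $a>0$, and an absolute constant $c>0$,
$$\mathbb P[\|g\|>\sqrt m+a]\le e^{-a^2/2},\qquad \mathbb P\big[\,|\|g\|-\sqrt m|>a\big]\le2e^{-ca^2}.\tag{4}$$
If each of $Y_1,\dots,Y_T$ is, given the past, a centered Gaussian of variance at most $V$, then
$$\mathbb P\Big[\sum_tY_t>\sqrt{2TVu}\Big]\le e^{-u}.\tag{5}$$

## 3 Answering Optimization Queries

Our mechanism draws a subsample and runs noisy gradient descent on it. If the noise happens to reinforce the contribution of some point, the mechanism starts again with the same subsample. For a convex query, fix subgradients $g(x,\theta)$ of norm at most one and take $T=\ell^2$. For a linear or mean query, take $g(x,\theta)=v(x)$ and $T=1$.

> **Algorithm 1: Sampling with screened noise**
>
> **Parameters:** subsample size $\ell$ and $\omega>0$. Put $\sigma=\sqrt d/(\omega\ell)$, $s=\sqrt T/(\omega\ell)$, and $h=1/(\sigma T)$.
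>
> 1. Draw $z_1,\dots,z_\ell$ uniformly from $S$ with replacement.
> 2. Set $\theta_1=0$. For $t=1,\dots,T$, draw $\xi_t\sim N(0,I_d)$ and set
> $$y_t=\frac1\ell\sum_{j}g(z_j,\theta_t)+s\xi_t,\qquad\theta_{t+1}=\Pi(\theta_t-hy_t).$$
> 3. If $\sum_t\langle\xi_t,g(z_j,\theta_t)\rangle>\sqrt{2T\ln(2\ell)}$ for some $j$, go back to step 2.
> 4. Return $\frac1T\sum_{t\le T}\theta_t$ for a convex query, $y_1/\|y_1\|$ for a linear query, or $\Pi(y_1)$ for a mean query.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for each of the three classes. Let $\alpha,\beta\in(0,1/2]$, $d\ge C\ln\frac k{\alpha\beta}$, and $\ell\ge \frac C{\alpha^2}\ln^2\frac k{\alpha\beta}$. Run Algorithm 1 on each query with $\omega=(1+\eta)\kappa\mu$. Then:*

1. *The mechanism examines at most $\ell$ points per query, and evaluates $g$ at most $2T\ell$ times per query in expectation.*
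2. *The mechanism is $(\alpha,\beta)$-accurate provided*
$$n\ \ge\ \frac{C\ell\sqrt k}{\alpha\beta}\exp\left(\frac{\omega^2}4+\omega\sqrt{\frac{\ln(2\ell)}2}\right).$$

If $d\ge1/\alpha^2$, we can choose $\ell=\tilde O(\sqrt d/\alpha)$ so that the exponential factor is constant. This gives the third row of Table 1.

Two unit-variance Gaussians at distance $\omega$ have $\chi^2$-divergence $e^{\omega^2}-1$, which would lead to a factor $e^{\omega^2/2}$ in the sample size. Step 3 removes the rare outcomes that account for most of this divergence. It also makes the support of the noise depend on the data, so we use a one-sided condition in place of differential privacy.

**Definition 4.** A randomized procedure $K$ on $X^\ell$ is *$\Lambda$-dominated* if for each $j\in[\ell]$ there is a randomized procedure $K_j$, which does not see $z_j$, such that for all $z$ and all events $F$,
$$\mathbb P[K(z)\in F]\le\Lambda\,\mathbb P[K_j(z_{-j})\in F].$$

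An $\epsilon$-differentially private procedure is $e^\epsilon$-dominated, and a procedure with $M$ possible outputs is $M$-dominated. Together with sampling, domination is enough for generalization.

**Theorem 5.** *Let $n\ge2\ell$. Suppose $\mathcal M$ answers each query by applying a $\Lambda$-dominated procedure, which may depend on the query, to $\ell$ points drawn uniformly from $S$ with replacement. Suppose that for every $S$ and query, the error on $S$ exceeds $\alpha'\ge0$ with probability at most $\delta$. Then for $\alpha>\alpha'$, $\mathcal M$ is $(\alpha,\beta)$-accurate with*
$$\beta=\frac1{\alpha-\alpha'}\left(2k\delta+\frac{32\,\ell\sqrt{k\Lambda}}n\right).$$

The idea is that even an observer who knows $S$ can rarely guess a point that was drawn. Removing a typical point from $S$ then hardly changes the transcript. The proof is in Appendix B. We now check the two hypotheses.

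**Lemma 6.** *For every $z$, each execution of step 2 passes the test in step 3 with probability at least $1/2$. Steps 2–4 form a $\Lambda$-dominated procedure with $\Lambda=2\exp\big(\omega^2/2+\omega\sqrt{2\ln(2\ell)}\big)$.*

**Proof.** By (5), each $j$ fails the test with probability at most $1/(2\ell)$. This proves the first claim.

Let $K_j$ run step 2 once with the $j$th summand omitted, keeping the factor $1/\ell$, and then go to step 4. Both procedures compute their iterates and output from $y=(y_1,\dots,y_T)$ by the same rule. Let $f$ be the density of $y$ in one execution of step 2, and let $f_j$ be its density under $K_j$.

Fix $y$, and let $\xi_t$ be the noise that produces it in step 2. With $g_t=g(z_j,\theta_t)$,
$$\ln\frac{f(y)}{f_j(y)}=\sum_t\frac{\|s\xi_t+g_t/\ell\|^2-\|s\xi_t\|^2}{2s^2}\le\frac\omega{\sqrt T}\sum_t\langle\xi_t,g_t\rangle+\frac{\omega^2}2.$$
If $y$ passes the test, this is at most $\ln(\Lambda/2)$. The accepted sequence has density at most $2f$ on such $y$ and zero elsewhere. Its density is therefore at most $\Lambda f_j$ everywhere. ∎

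**Lemma 7.** *Let $1\le u\le d$. For every $S$ and query, with probability at least $1-8e^{-u}$ the error of Algorithm 1 on $S$ is at most*
$$\kappa\sigma+O\left(\sigma\sqrt{\frac ud}+\sqrt{\frac u\ell}+\frac{u\ln(2\ell)}{\sigma\ell}\right).$$

The proof is in Appendix A.

**Proof of Theorem 3.** Part 1 follows from Lemma 6. For part 2, note that $\kappa\sigma=\alpha/(1+\eta)\le(1-\eta/2)\alpha$. Apply Lemma 7 with $u=\ln\frac{128k}{\eta\alpha\beta}$. If $C$ is large enough, then $u\le d$ and the remainder term is at most $\eta\alpha/4$.

Theorem 5 thus applies with $\alpha'=(1-\eta/4)\alpha$ and $\delta=\eta\alpha\beta/(16k)$. The failure probability is at most
$$\frac\beta2+\frac{128\,\ell\sqrt{k\Lambda}}{\eta\alpha n}.$$
With $\Lambda$ from Lemma 6, this is at most $\beta$ for the stated $n$. ∎

## 4 A Lower Bound for Fast Mechanisms

We now show that the exponential factor in Theorem 3 is necessary.

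**Theorem 8.** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for linear queries and for mean queries. If $\alpha\le1/C$, $\mu\ge C$, and $d\ge C\ln(k/\alpha)/\alpha^2$, then*
$$n^*\ \ge\ \frac1C\min\left\{\frac k{\alpha^2},\ \frac{\sqrt{dk}}\alpha\exp\left(\frac{(1-\eta)\kappa^2\mu^2}4\right)\right\}.$$
*The bound for linear queries also holds for the larger class of convex queries.*

The distribution is uniform on $X=[N]$. Write $z_+=\max\{z,0\}$, and for a threshold $\tau\ge0$ define
$$\psi(z)=(z-\tau)_+-\mathbb E_{Z\sim N(0,1)}(Z-\tau)_+.$$

> **Algorithm 2: Adversary**
>
> **Parameters:** $b,B,\tau>0$ and $\rho\in(0,1)$. Put $R=(1+\alpha)(1+b)$.
>
> Every point starts *active*, with score $0$. For $t=1,\dots,k$:
>
> 1. Draw $p_t\sim N(0,\frac{b^2}dI_d)$ and independent $g_t(x)\sim N(0,I_d)$ for $x\in X$. Put $w_t(x)=p_t+g_t(x)/\sqrt d$.
> 2. Ask the query with $v_t(x)=w_t(x)/R$ if $x$ is active and $\|w_t(x)\|\le R$, and $v_t(x)=0$ otherwise.
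> 3. Receive $\theta_t$. Let $\hat\theta_t=\theta_t/\|\theta_t\|$, or a fixed unit vector if $\theta_t=0$. Put $e_t=\hat\theta_t-\rho\,p_t/\|p_t\|$.
> 4. For each active $x$, let $Z_t(x)=\langle e_t,g_t(x)\rangle/\|e_t\|$ and add $\psi(Z_t(x))$ to its score. If the score exceeds $B$, deactivate $x$ permanently.

For a point outside the sample, $Z_t(x)$ is standard Gaussian. Its score stays within about $\sqrt k\,e^{-\tau^2/4}$ of zero, so $B$ can be nearly that small. Accuracy, on the other hand, forces $Z_t(x)$ to average nearly $\kappa\mu$ or more over the examined points.

Taking $\tau$ slightly below $\kappa\mu$ makes the sample collect total score $\Omega(k\ell\mu)=\Omega(k\sqrt d/\alpha)$. But the sample can hold only $nB$, plus the amounts by which points overshoot $B$, and these total about $\sqrt{dkn}$. The two contributions give the two terms of the theorem. Appendix C contains the proof. It also shows that allowing examinations outside the sample does not help.

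## 5 Comparing the Upper and Lower Bounds

For general convex queries, the bounds agree up to the constant in the exponent and a logarithmic factor.

**Corollary 9.** *There is a constant $C$ such that, if $k,d\ge3$, $\alpha\le1/C$, and $\frac{C\ln^2(k/\alpha)}{\alpha^2}\le\ell\le\frac{\sqrt d}{\alpha\sqrt{\ln d}}$, then convex queries satisfy*
$$\frac1C\min\left\{\frac k{\alpha^2},\frac{\sqrt{dk}}\alpha e^{\mu^2/100}\right\}\le n^*\le C\min\left\{\frac{k\ln k}{\alpha^2},\frac{\sqrt{dk}}\alpha e^{3\mu^2}\right\}.$$

**Proof.** The assumptions give $\mu^2\ge\ln d$ and $\sqrt d\ge\alpha\ell\ge C\ln^2(k/\alpha)/\alpha$. For large $C$ it follows that $2\ell\le d$, and that Theorems 3 and 8 apply with $\eta=1/2$. The lower bound follows because $\varphi^{-5}/8>1/100$.

In Theorem 3, we have $\omega=3\mu/2$, $\ln(2\ell)\le\mu^2$, and $\ell\le\sqrt d\,e^{\mu^2/2}$. The total coefficient of $\mu^2$ is at most $\frac9{16}+\frac3{2\sqrt2}+\frac12<3$. Combining this with (3) gives the upper bound. ∎

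For linear and mean queries we obtain the exact exponent.

**Corollary 10.** *Consider linear queries or mean queries. Let $k\to\infty$ with $\alpha\to0$, $d=k^{o(1)}$, and $\ell\alpha^2/\ln^2k\to\infty$. If $(\ell_0/\ell)^2\to r\in(0,\infty)$, then*
$$n^*=k^{\min\{1,\,(1+r)/2\}+o(1)}.$$

For example, the conditions hold with $\alpha=1/\ln k$, $d=\lceil\ln^9k\rceil$, and $\ell=\lceil\ell_0/\sqrt r\rceil$.

**Proof.** By (1), $\kappa^2\mu^2/4=(r/2+o(1))\ln k$. Hence $\mu\to\infty$ and $\alpha\sqrt d/\ln^2k=\mu\ell\alpha^2/\ln^2k\to\infty$. Eventually $1/\alpha\le\sqrt d$ and $\ell\le d$, so both are $k^{o(1)}$.

Theorems 3 and 8 therefore apply for every fixed $\eta$. Moreover, $\omega\sqrt{\ln(2\ell)}=o(\ln k)$. Together with (3), they give
$$\min\left\{1,\frac{1+(1-\eta)r}2\right\}-o(1)\le\frac{\ln n^*}{\ln k}\le\min\left\{1,\frac{1+(1+\eta)^2r}2\right\}+o(1).$$
Now let $\eta\to0$. ∎

## Appendix A. Accuracy on the Sample

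We use the following generalization bound.

**Theorem 11 (Bousquet et al., 2020).** *Let a deterministic algorithm map $\ell$ i.i.d. points to a hypothesis, with losses in $[0,2]$. Suppose replacing any one input changes the loss at every point by at most $\epsilon$. For $u\ge1$, with probability at least $1-e^{-u}$, the empirical and expected losses of the output differ by $O\big(\epsilon u\ln(2\ell)+\sqrt{u/\ell}\big)$.*

**Proof of Lemma 7.** By Lemma 6, step 3 at most doubles the probability of any event. It therefore suffices to prove the bound without step 3, with failure probability $4e^{-u}$. Note that $s=\sigma\sqrt{T/d}$.

*Mean and linear queries.* Here $y_1=v(z)+s\xi_1$. We have $\mathbb E\|v(z)-v(S)\|\le1/\sqrt\ell$. By McDiarmid's inequality, (4), and (5), the following all hold except with probability $4e^{-u}$:

- $\|v(z)-v(S)\|\le(1+\sqrt{2u})/\sqrt\ell$;
- $\|s\xi_1\|\le\sigma(1+\sqrt{2u/d})$;
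- the component of $s\xi_1$ along $v(z)$ has norm at most $\sigma\sqrt{2u/d}$.

The first two prove the claim for mean queries, since projection cannot increase the distance to $v(S)$.

For linear queries, write $y_1=p+e$, where $e$ is the part of $s\xi_1$ orthogonal to $v(z)$. Then $p\perp e$. With $\rho=\|p\|/\|y_1\|$, the error of $y_1/\|y_1\|$ against the mean vector $p$ is
$$\|p\|(1-\rho)=\|e\|\,\frac{\rho(1-\rho)}{\sqrt{1-\rho^2}}\le\kappa\|e\|$$
by (2), and it is zero if $e=0$. The error is 2-Lipschitz in the mean vector, and $\|p-v(S)\|=O(\sqrt{u/\ell}+\sigma\sqrt{u/d})$. The claim follows.

*Convex queries.* Adding a constant to each loss, assume $\mathcal L(x,0)=1$, so that losses lie in $[0,2]$. Let $\theta^*$ minimize $\mathcal L(S,\cdot)$, and let $\bar\theta$ be the output. Sum the inequalities $\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-hy_t-\theta^*\|^2$ and use convexity to get
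$$\mathcal L(z,\bar\theta)-\mathcal L(z,\theta^*)\le\frac1{2hT}+\frac h{2T}\sum_t\|y_t\|^2+\frac sT\sum_t\langle\xi_t,\theta^*-\theta_t\rangle.$$
The first term is $\sigma/2$. By (4), except with probability $e^{-u}$,
$$\Big(\sum_t\|y_t\|^2\Big)^{1/2}\le\sqrt T+s\big(\sqrt{Td}+\sqrt{2u}\big).$$
The second term is then at most $\frac\sigma2\big(1+\sqrt{2u/d}+\frac1{\sigma\ell}\big)^2$. By (5), the third is at most $\sigma\sqrt{8u/d}$ except with probability $e^{-u}$. The sum of the three terms is within the claimed bound.

It remains to pass from $z$ to $S$. Fix the noise and run the algorithm on two subsamples that differ in one point. Let $a_t$ be the distance between their iterates. Subgradients of the shared losses are monotone, so
$$a_{t+1}^2\le a_t^2+4ha_t/\ell+4h^2.$$
For $a=\max_ta_t$ this gives $a^2\le4hTa/\ell+4h^2T$. Hence
$$a\le4hT/\ell+2h\sqrt T=6/(\sigma\ell).$$
Theorem 11 applies with $\epsilon=6/(\sigma\ell)$ and bounds $\mathcal L(S,\bar\theta)-\mathcal L(z,\bar\theta)$. Hoeffding's inequality gives $\mathcal L(z,\theta^*)-\mathcal L(S,\theta^*)\le\sqrt{2u/\ell}$. Each of these fails with probability at most $e^{-u}$. Adding the three bounds completes the proof. ∎

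## Appendix B. Transfer Theorem

By averaging over its coins, we may assume that $\mathcal A$ is deterministic. Let $\mathcal M_{-i}$ act like $\mathcal M$ but draw only from positions other than $i$. For fixed $S$, let $\mathrm{TV}_i$ be the total variation distance between the transcripts of $\mathcal M$ and $\mathcal M_{-i}$.

**Lemma 12.** *Under the hypotheses of Theorem 5, $\frac1n\sum_i\mathrm{TV}_i\le4\ell\sqrt{k\Lambda}/n$ for every $S$.*

**Proof.** First fix one query. Let $I=(I_1,\dots,I_\ell)$ be the positions drawn, and let $P$ be the law of the answer $\theta$. Put $\pi_i(\theta)=\mathbb P[i\in I\mid\theta]$, choosing nonnegative versions with $\sum_i\pi_i\le\ell$ everywhere.

Let $Q_j$ be the law of the output of $K_j$ on the random subsample. Conditioning on $I_j$ does not change this law. So for every event $F$,
$$\int_F\pi_i\,dP\le\sum_j\mathbb P[I_j=i,\ \theta\in F]\le\frac\Lambda n\sum_jQ_j(F).$$
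Integrating $\pi_i$ against both sides and summing over $i$ gives
$$\sum_i\mathbb E\pi_i^2\le\frac\Lambda n\sum_j\int\sum_i\pi_i\,dQ_j\le\frac{\Lambda\ell^2}n.\tag{6}$$

Let $\gamma=\mathbb E\pi_i\le\ell/n\le1/2$. The answer of $\mathcal M_{-i}$ is distributed as that of $\mathcal M$ conditioned on $i\notin I$. It therefore has density $(1-\pi_i)/(1-\gamma)$ with respect to $P$.

Now consider the whole interaction, and write $\pi_{i,t}$ for the value of $\pi_i$ in round $t$. The likelihood ratio of the first $t$ answers is
$$W_t=\prod_{t'\le t}\frac{1-\pi_{i,t'}}{1-\gamma}.$$
Under $\mathcal M$ this is a martingale with increments $W_{t-1}(\gamma-\pi_{i,t})/(1-\gamma)$. Let $t^*$ be the first time that $W_t\ge2$, or $k$ if there is none. By orthogonality of the increments,
$$\mathbb E(W_{t^*}-1)^2\le16\sum_t\mathbb E(\pi_{i,t}-\gamma)^2\le16\sum_t\mathbb E\pi_{i,t}^2.$$
We also have $(1-W_k)_+\le|1-W_{t^*}|$, since the right side is at least one when $t^*<k$. Hence
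$$\mathrm{TV}_i=\mathbb E(1-W_k)_+\le4\Big(\sum_t\mathbb E\pi_{i,t}^2\Big)^{1/2}.$$
Average over $i$, apply Jensen's inequality, and use (6) in each round. ∎

**Proof of Theorem 5.** We use a monitor in the sense of Bassily et al. (2016). It knows $D$, reads the transcript, and outputs a function $f:X\to[-2,2]$. If every answer has error at most $\alpha$, it outputs $f=0$. Otherwise it takes the first inaccurate answer $\theta$.

- For a convex or linear query, it outputs $f(x)=\mathcal L(x,\theta)-\mathcal L(x,\theta^*)$, where $\theta^*$ minimizes $\mathcal L(D,\cdot)$.
- For a mean query, it outputs $f(x)=\langle e,\theta-v(x)\rangle$, where $e$ is the unit vector along $\theta-v(D)$.

In both cases $f(D)>\alpha$, and $f(S)$ is at most the error of $\theta$ on $S$. If $\beta_0$ is the probability of an inaccurate answer, then
$$\mathbb E[f(D)-f(S)]\ge(\alpha-\alpha')\beta_0-2k\delta.$$

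Under $\mathcal M_{-i}$, the function $f$ is independent of $x_i$, so $f(D)-f(x_i)$ has mean zero. This quantity lies in $[-4,4]$, so under $\mathcal M$ its mean is at most $8\,\mathbb E\,\mathrm{TV}_i$. Averaging over $i$ and applying Lemma 12 gives
$$\mathbb E[f(D)-f(S)]\le32\,\ell\sqrt{k\Lambda}/n.$$
Comparing the two bounds proves the theorem. ∎

## Appendix C. Lower Bound

Consider Algorithm 2. By the *past* in round $t$ we mean $S$, the mechanism's coins, and everything drawn in earlier rounds. The mechanism may be given all of this. Let $U_t$ be the active set at the start of the round, and let $E_t\subseteq U_t\cap S$ be the set of active points examined. Put $m_t=|E_t|$ and $G_t=\sum_{x\in E_t}g_t(x)$.

Examining an inactive point, or the same point twice, reveals nothing new. Given the past, the mechanism's choices and its answer are therefore functions of the successive vectors $w_t(x)$ for $x\in E_t$. We call this sequence its *view*.

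**Lemma 13.** *In each round,*
$$\langle e_t,G_t\rangle=\frac{\sqrt d}{b^2}\langle\hat\theta_t,p_t\rangle-\Delta_t,\qquad\text{where }\ \mathbb E\Delta_t^2\le4\,\mathbb Em_t+\frac2{b^2}.$$

**Proof.** Condition on the past and drop the subscript $t$. Given $p$, each new observation is an independent draw from $N(p,I_d/d)$. The choice of the next point and the decision to stop depend only on earlier observations. The likelihood of the view is thus proportional to $\prod_{x\in E}\exp(-d\|w(x)-p\|^2/2)$.

Given the view, $p$ is therefore Gaussian with mean $\sum_{x\in E}w(x)/(m+b^{-2})$ and covariance $I_d/(d(m+b^{-2}))$. It follows that
$$H:=\frac{\sqrt d}{b^2}\,p-G=\sqrt d\Big((m+b^{-2})p-\sum_{x\in E}w(x)\Big)$$
is conditionally $N(0,(m+b^{-2})I_d)$. Since the view determines $\hat\theta$, we get $\mathbb E\langle\hat\theta,H\rangle^2=\mathbb Em+b^{-2}$.

Next, given $p$, the quantity $\langle p/\|p\|,G\rangle$ is a sum of independent standard Gaussians stopped at the bounded time $m$. By Wald's second identity, its second moment is $\mathbb Em$. The lemma follows with $\Delta=\langle\hat\theta,H\rangle+\rho\langle p/\|p\|,G\rangle$. ∎

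We also record the properties of $\psi$ that we need. Let $\nu=e^{-\tau^2/2}$, and let $\phi$ be the standard normal density. For $Z\sim N(0,1)$,
$$\mathbb E\psi(Z)=0,\qquad\mathbb E\psi(Z)^2\le\int_0^\infty a^2\phi(a+\tau)\,da\le\nu.\tag{7}$$
For every real $z$,
$$z_+-\tau-1\le\psi(z)\le z_+.\tag{8}$$

**Proof of Theorem 8.** Fix $\eta$ and the query class. Put $\Gamma=\sqrt d/\alpha=\mu\ell$ and $\tau=\sqrt{1-\eta}\,\kappa\mu$. If no constant $C$ works, there is a sequence of parameter choices, each admitting an $(\alpha,1/3)$-accurate mechanism with budget $\ell$, along which
$$\alpha\to0,\quad\mu\to\infty,\quad\ln(k/\alpha)=o(d\alpha^2),\quad n=o(k/\alpha^2),\quad n\sqrt{k\nu}=o(k\Gamma).\tag{9}$$
All limits below refer to this sequence, and "with high probability" means with probability $1-o(1)$. We show that Algorithm 2 causes an inaccurate answer with high probability, which is a contradiction.

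Choose constants $\rho\in(0,1)$ and $\lambda>0$, depending only on $\eta$ and the class, such that
$$\kappa':=\frac\rho{\lambda\sqrt{1-\rho^2}}>\sqrt{1-\eta}\,\kappa$$
and
$$\lambda(1-\rho)>1\ \text{ for linear queries},\qquad\lambda\sqrt{1-\rho^2}>1\ \text{ for mean queries}.\tag{10}$$
This is possible because the supremum of $\kappa'$ subject to (10) is $\kappa$. For linear queries this is (2), and for mean queries we let $\rho\to1$.

Set $b=\lambda\alpha$ and $N=\lceil k/\alpha^3\rceil$. Let $B$ be the geometric mean of $\sqrt{k\nu}$ and $k\Gamma/n$. By (9),
$$\sqrt{k\nu}=o(B),\qquad nB=o(k\Gamma),\qquad n=o(N),\qquad\ln(kN)=o(d\alpha^2).\tag{11}$$

*Step 1: almost all points stay active.* Condition on $S$, and let $x\notin S$. Given the past, $g_t(x)$ is independent of $e_t$, so $Z_t(x)$ is standard Gaussian. By (7), the score of $x$ is a martingale with final variance at most $k\nu$. By the maximal inequality, $x$ is deactivated with probability at most $k\nu/B^2=o(1)$. Markov's inequality and $n=o(N)$ then give $|U_k|=(1-o(1))N$ with high probability.

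*Step 2: accurate answers point toward $p_t$.* Consider the standard Gaussian vectors $g_t(x)$, $\sqrt d\,p_t/b$, and, for nonempty $U_t$, $|U_t|^{-1/2}\sum_{x\in U_t}g_t(x)$. There are at most $k(N+2)$ of them. By (4) and (11), with high probability all have norm between $(1-\alpha)\sqrt d$ and $(1+\alpha)\sqrt d$.

Then every $\|w_t(x)\|\le R$. Uniformly in $t$, we have $\|p_t\|=(1+o(1))\lambda\alpha$ and
$$\|v_t(D)-p_t\|\le\Big(1-\frac{|U_t|}{NR}\Big)\|p_t\|+\frac1{\sqrt N}=o(\alpha).$$
An accurate answer therefore has error at most $(1+o(1))\alpha$ against the mean vector $p_t$.

If $\langle\hat\theta_t,p_t\rangle<\rho\|p_t\|$, that error is at least $(1-\rho)\|p_t\|$ for a linear query, and at least $\sqrt{1-\rho^2}\,\|p_t\|$ for a mean query. By (10), this is eventually impossible. So every accurate answer satisfies
$$\langle\hat\theta_t,p_t\rangle\ge\rho\|p_t\|,\qquad\text{and hence}\qquad0<\|e_t\|\le\sqrt{1-\rho^2}.\tag{12}$$

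*Step 3: accurate answers give the sample a large score.* We have $\sum_tm_t\le k\ell$ and $\ell=\Gamma/\mu=o(\Gamma)$. By Lemma 13 and Cauchy–Schwarz,
$$\mathbb E\sum_t|\Delta_t|\le k\sqrt{4\ell+2/b^2}=o(k\Gamma).$$
Thus $\sum_t|\Delta_t|=o(k\Gamma)$ with high probability.

In a round where (12) holds, (8) and Lemma 13 give
$$\begin{aligned}\sum_{x\in E_t}\psi(Z_t(x))&\ge\frac{\langle e_t,G_t\rangle_+}{\|e_t\|}-m_t(\tau+1)\\&\ge(1-\alpha)\kappa'\Gamma-\frac{|\Delta_t|}{\sqrt{1-\rho^2}}-m_t(\tau+1).\end{aligned}$$
Recall that $\ell\tau=\sqrt{1-\eta}\,\kappa\Gamma$. If all answers are accurate, the increments at examined points therefore total at least $(\kappa'-\sqrt{1-\eta}\,\kappa-o(1))k\Gamma$.

Now consider the increments at active sample points that are not examined in the given round. Given the past, $p_t$, and the view, both $E_t$ and $e_t$ are fixed, and the unexamined $g_t(x)$ remain independent standard Gaussians. These increments thus have mean zero and are uncorrelated, within and across rounds. By (7), their sum has variance at most $nk\nu$. By (9), it is $o(k\Gamma)$ in absolute value with high probability.

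So with high probability, either some answer is inaccurate or the total final score $\Sigma$ of the distinct points of $S$ satisfies
$$\Sigma\ge\big(\kappa'-\sqrt{1-\eta}\,\kappa-o(1)\big)k\Gamma=\Omega(k\Gamma).\tag{13}$$

*Step 4: the sample cannot hold that much score.* Let $F_t$ be the set of sample points deactivated in round $t$. Each had score at most $B$ before that round. Its last increment is positive, and so by (8) is at most $Z_t(x)$. Hence
$$\Sigma\le nB+\sum_t\sum_{x\in F_t}Z_t(x)\le nB+\sum_t\Big\|\sum_{x\in F_t}g_t(x)\Big\|.$$

For fixed $t$ and nonempty $F\subseteq X$, (4) gives
$$\Big\|\sum_{x\in F}g_t(x)\Big\|\le\sqrt{d|F|}+2|F|\sqrt{\ln(kN)}$$
except with probability $(kN)^{-2|F|}$. These probabilities total at most $k\sum_{f\ge1}N^f(kN)^{-2f}=o(1)$. So with high probability the bound holds for all $t$ and $F$.

Since $\sum_t|F_t|\le n$, Cauchy–Schwarz now yields
$$\Sigma\le nB+\sqrt{dkn}+2n\sqrt{\ln(kN)}.$$
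By (9) and (11), each of these terms is $o(k\sqrt d/\alpha)=o(k\Gamma)$. This rules out (13), so with high probability some answer is inaccurate. ∎

**Examining points outside the sample.** Theorem 8 also holds if the mechanism may spend its budget on arbitrary points of the universe. Embed $[N]$ in a much larger set $X'$ by a secret, uniformly random injection, and set every $v_t$ to zero off the image.

Until the mechanism finds an image point outside its sample, each examination outside the sample returns zero. Each finds such a point with probability at most $N/(|X'|-N-k\ell)$. If $|X'|/(k\ell N)\to\infty$, then with high probability this never happens. The execution then agrees with that of a mechanism that examines only sample points, and the attack above defeats every such mechanism with high probability.
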